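# Nonnegative Bidiagonal Decompositions of Totally Nonnegative Matrices Require Θ(n²) Continuous Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Totally nonnegative (TN) matrices of Vandermonde type are known to have a single singularity-free formula for their bidiagonal decomposition, whatever their rank. We determine, up to a constant factor, how many formulas are needed for all $n\times n$ TN matrices. A formula is a continuous choice of nonnegative bidiagonal factors on an arbitrary set of matrices. Each formula may use any fixed number of factors, of any fixed order. For $n\ge2$, at least $\lfloor (n-2)^2/4\rfloor+1$ formulas are needed, and $n^2+1$ suffice. The lower bound persists if the entries of the factors may have a fixed relative error less than 1, and a quadratic bound also holds for unit triangular TN matrices. We also exhibit a $3\times3$ TN family, affine in its parameters, that finitely many formulas with closed domains cannot cover.

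## 1. Introduction

We call a matrix totally nonnegative (TN) when it has no negative minor, and totally positive (TP) when every minor is positive. Accurate algorithms for TN matrices take as input a decomposition into nonnegative bidiagonal factors [10]. The classical expressions for the factors contain quotients that become $0/0$ when the matrix degenerates. For the Vandermonde matrix with nodes $x,y,z$, the offending quotient is $(z-y)/(y-x)$.

Delgado, Koev, Marco, Martínez, Peña, Persson and Spasov [5] removed these singularities for all Vandermonde-type matrices by rearranging the factors. They later did the same for Cauchy–Vandermonde matrices [6]. We ask how far this can be taken.

Consider, for $x\le y\le z$, the TN matrix

$$
\begin{bmatrix} z-x&1&0\\ z-y&1&y-x\\ 0&1&z-x\end{bmatrix}
=\begin{bmatrix}1&0\\ \frac{z-y}{z-x}&\frac{y-x}{z-x}\\ 0&1\end{bmatrix}
\begin{bmatrix}z-x&1&0\\0&1&z-x\end{bmatrix}. \tag{1}
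$$

The singularity at $x=z$ resembles the Vandermonde one, but we prove that it cannot be removed. This matrix has no nonnegative bidiagonal factors that depend continuously on $x,y,z$, however many factors we use and however large they are. Splitting the parameter set into finitely many closed pieces does not help.

We therefore count the continuous formulas needed to decompose a class of matrices, and denote the least number by $\kappa$ (Definition 2). The families of [5] have $\kappa=1$. Our main result is the following.

**Theorem 1.1.** *Let $n\ge2$, let $\mathcal T_n$ be the set of $n\times n$ TN matrices, and let $\mathcal U_n$ be the subset of unit upper triangular ones. Then*

$$
\left\lfloor \frac{(n-2)^2}{4}\right\rfloor+1\le\kappa(\mathcal T_n)\le n^2+1,
\qquad
\binom{\lfloor (n-1)/2\rfloor}{2}+1\le\kappa(\mathcal U_n)\le\binom n2+1 .
$$

*Moreover, $\kappa(\mathcal T_n)=1$ if and only if $n=2$.*

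In both cases the bounds differ asymptotically by a factor of 4, and we do not determine the exact constant. The upper bounds need only $2n-1$ factors of order $n$, as in [5], so more factors or larger factors can save at most a constant factor. The result for $\mathcal U_n$ shows that the difficulty occurs even without rank deficiency. B-spline collocation matrices of fixed positive degree with simple knots form an intermediate case: they need $\Theta(n)$ formulas (Theorem 4.2).

Two other lines of work on bidiagonal factorizations are close to ours. Davis, Hersh and Miller [4] study the set of factorizations of one unit triangular TN matrix along a given sequence of elementary factors. Mañas [11] characterizes when prescribed positive bidiagonal factors of a semi-infinite banded matrix depend analytically on it, and gives examples of discontinuity. In both, the shape of the factorization is prescribed. We know of no earlier lower bound on $\kappa(\mathcal T_n)$ that grows with $n$.

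Counting domains of continuity is an established idea. It underlies Smale's topological complexity [13], and Ziegler [14] used it to prove sharp linear bounds for singular linear systems and symmetric eigenproblems. Our use of successively smaller perturbations follows his. We also use the standard interpretation of a matrix product as a sum over paths [2, 8]. The new ingredients are a constraint that every nonnegative bidiagonal factorization obeys (Theorem 3.1) and a construction that invokes it quadratically many times in succession.

Section 2 contains the definitions and the upper bounds. We prove the constraint in section 3 and apply it to (1) and to B-splines in section 4. Sections 5 and 6 establish the quadratic lower bounds, and section 7 extends them to inexact factors. The Appendix gives the formula for $n=2$.

## 2. Bidiagonal decompositions of TN families

We write $A[I,J]$ for the submatrix with rows $I$ and columns $J$, both in increasing order, and $i{:}j$ for $\{i,\dots,j\}$. Nonnegative bidiagonal matrices are TN. So are products, submatrices and limits of TN matrices.

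Every $n\times n$ TN matrix, of any rank, can be written as

$$A=L_1\cdots L_{n-1}\,D\,U_{n-1}\cdots U_1, \tag{2}$$

with nonnegative $n\times n$ factors, where the $L_i$ are lower bidiagonal, $D$ is diagonal and the $U_i$ are upper bidiagonal [10]. Our lower bounds allow much more general decompositions.

**Definition 1.** A *format* consists of integers $N\ge n$ and $K\ge1$ and two $n$-element sets $I,J\subseteq 1{:}N$. A *representation* in this format is a tuple $B=(B_1,\dots,B_K)$ of nonnegative $N\times N$ matrices, each lower or upper bidiagonal. It represents the matrix

$$\Pi(B)=(B_1\cdots B_K)[I,J].$$

Rectangular factors, such as those in (1), are included by padding with zeros.

**Definition 2.** A *TN family* is a continuous map $A:\Omega\to\mathcal T_n$, where $\Omega$ is a subset of a Euclidean space. A *formula* with domain $X\subseteq\Omega$ is a continuous map $\sigma$ from $X$ to the representations in one format, such that $\Pi(\sigma(\omega))=A(\omega)$ for all $\omega\in X$. The least number of formulas whose domains cover $\Omega$ is $\kappa(A)$.

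The domains are arbitrary sets, and continuity refers to the relative topology of the domain. Different formulas may have different formats. A set of TN matrices is regarded as a family through the identity map.

**Theorem 2.1.** *If the TN family $A:\Omega\to\mathcal T_n$ is semialgebraic, then $\dim\Omega+1$ formulas of the form (2) cover $\Omega$.*

*Proof.* We use two standard facts [7, Chs. 3, 4, 6]. First, a surjective semialgebraic map has a semialgebraic right inverse. Second, a semialgebraic map on a set of dimension at most $k$ is continuous outside a relatively closed semialgebraic subset of dimension at most $k-1$, which is empty if $k=0$.

By the first fact, there is a semialgebraic choice $\sigma(\omega)$ of a decomposition (2) of $A(\omega)$. Put $d=\dim\Omega$. Applying the second fact repeatedly gives relatively closed sets

$$\Omega=\Omega_d\supseteq\Omega_{d-1}\supseteq\dots\supseteq\Omega_{-1}=\emptyset \tag{3}$$

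such that the restriction of $\sigma$ to each $\Omega_k\setminus\Omega_{k-1}$ is continuous. ∎

This proves the upper bounds in Theorem 1.1.

For the lower bounds, suppose that formulas $\sigma_1,\dots,\sigma_p$ with domains $X_1,\dots,X_p$ cover $\Omega$. Define

$$E(\omega)=\{\,i:\ \omega\notin\overline{X_i}\,\}.$$

Every point lies in some domain, and the closures $\overline{X_i}$ have open complements. Hence

$$|E(\omega)|\le p-1,\qquad E(\omega)\subseteq E(\omega')\ \text{ for all }\omega'\in\Omega\text{ close enough to }\omega. \tag{4}$$

We will bound $p$ from below by making a succession of small perturbations, each of which enlarges $E$.

## 3. Rows and columns obtained by perturbing the factors

Fix a representation $B$ and a submatrix $M=\Pi(B)[R,C]$. Call a row vector $v$ a *top limit* if there are an index $i<\min R$, representations $B^{(\nu)}\to B$ in the same format, and scalars $t_\nu>0$ such that

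$$t_\nu\,\Pi(B^{(\nu)})[i,C]\to v .$$

In the same way, a limit of columns $t_\nu\Pi(B^{(\nu)})[R,j]$ is a *left limit* if $j<\min C$, and a *right limit* if $j>\max C$.

The next theorem says that limits coming from unrelated perturbations of $B$ can be attached to $M$ simultaneously.

**Theorem 3.1.** *Suppose that $M$ has no zero row or column, and let $u$ be a right limit.*

1. *If $v$ is a top limit, then $\begin{bmatrix}v&\zeta\\ M&u\end{bmatrix}$ is TN for some $\zeta\ge0$.*
2. *If $w$ is a left limit, then $\begin{bmatrix}w&M&u\end{bmatrix}$ is TN.*

*Proof.* We label rows and columns by their positions in the full $N\times N$ product. A *path* of $B$ is a sequence $(i_0,\dots,i_K)$ whose weight $\prod_k (B_k)_{i_{k-1},i_k}$ is positive. Each entry of $B_1\cdots B_K$ is the total weight of the paths with the corresponding endpoints.

Let $S_k$ be the set of values taken by $i_k$ on the paths of $B$ from $R$ to $C$. The assumption on $M$ gives $S_0=R$ and $S_K=C$. Put

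$$p_k=\min S_k,\qquad q_k=\max S_k,\qquad W_k=B_k[S_{k-1},S_k].$$

Each $W_k$ is TN, and $M=W_1\cdots W_K$. For $0\le k\le K$ define the nonzero, nonnegative vectors

$$
f_k=(B_{k+1}\cdots B_K)[p_k,C],\quad g_k=(B_1\cdots B_k)[R,p_k],\quad h_k=(B_1\cdots B_k)[R,q_k].
$$

Every partial path contributing to one of these vectors extends to a path from $R$ to $C$. Thus $f_k$ is the first row of $W_{k+1}\cdots W_K$, while $g_k$ and $h_k$ are the first and last columns of $W_1\cdots W_k$.

*Step 1: every top limit is a nonnegative combination of the $f_k$.* Take $\nu$ so large that every positive entry of $B$ is positive in $B^{(\nu)}$. Consider a path of $B^{(\nu)}$ from $i$ to $C$. It has $i_0<p_0$ and $i_K\ge p_K$. Let $k$ be the first index with $i_k\ge p_k$.

There is an $l\in S_{k-1}$ with $(B_k)_{l,p_k}>0$, and $l\ge p_{k-1}>i_{k-1}$. So the bidiagonal matrix $B_k^{(\nu)}$ has nonzero entries at $(i_{k-1},i_k)$ and at $(l,p_k)$, the second in a lower row. In a bidiagonal matrix this forces $i_k\le p_k$. Therefore $i_k=p_k$.

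Splitting each such path at the first $k$ with $i_k=p_k$ gives

$$t_\nu\,(B_1^{(\nu)}\cdots B_K^{(\nu)})[i,C]=\sum_k\lambda_k^{(\nu)}f_k^{(\nu)},\qquad \lambda_k^{(\nu)}\ge0,$$

where $f_k^{(\nu)}=(B^{(\nu)}_{k+1}\cdots B^{(\nu)}_K)[p_k,C]\to f_k$. The left side converges, all terms are nonnegative, and $f_k\ne0$. Hence the coefficients are bounded. Passing to a subsequence, we get $v=\sum_k\lambda_kf_k$ with $\lambda_k\ge0$.

Transposing the product shows likewise that $w=\sum_k\tau_kg_k$ with $\tau_k\ge0$. Reversing the order of the indices $1,\dots,N$ as well gives $u=\sum_k\rho_kh_k$ with $\rho_k\ge0$.

*Step 2: attaching the limits.* Enlarge each $S_k$ to the ordered set $\{0\}\cup S_k\cup\{N+1\}$, and put $\widehat W_k=\operatorname{diag}(1,W_k,1)$. On the enlarged set, let $P_k$ be the identity with the extra entry $\lambda_k$ at $(0,p_k)$. Let $Q_k$ be the identity with the extra entry $\rho_k$ at $(q_k,N+1)$.

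Both extra entries are adjacent to the diagonal, so $P_k$ and $Q_k$ are TN. Block multiplication gives the TN matrix

$$
P_0Q_0\,\widehat W_1\,P_1Q_1\cdots\widehat W_K\,P_KQ_K=
\begin{bmatrix}1&\sum_k\lambda_kf_k&\zeta\\0&M&\sum_k\rho_kh_k\\0&0&1\end{bmatrix}
$$

for some $\zeta\ge0$. Deleting its first column and last row proves part 1.

For part 2, let the extra entry of $P_k$ be $\tau_k$ at $(p_k,0)$ instead. The product is again TN, and its middle block row is $\begin{bmatrix}w&M&u\end{bmatrix}$. ∎

## 4. Singularities that cannot be removed

### 4.1. The $3\times3$ example

The decomposition (1) is a formula on the set $x<z$. On the set $x=z$, replacing the two quotients by 1 and 0 gives a second formula. In particular, the family is TN.

**Theorem 4.1.** *For the family (1), no finite collection of formulas with closed domains covers $\{x\le y\le z\}$. In particular, this family has $\kappa=2$.*

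*Proof.* Suppose that such a collection exists. For $0\le\theta\le1$, the matrix at the point $\omega(\theta,\varepsilon)=(0,\theta\varepsilon,\varepsilon)$ is

$$\begin{bmatrix}\varepsilon&1&0\\(1-\theta)\varepsilon&1&\theta\varepsilon\\0&1&\varepsilon\end{bmatrix}.$$

For each $\theta$, some domain contains $\omega(\theta,1/\nu)$ for infinitely many integers $\nu$. Some two values $\theta<\theta'$ share such a domain. Being closed, it contains the origin.

Let $B$ be the value of the corresponding formula at the origin, and let $M$ be the middle column. By continuity of the formula, $(1,1-\theta,0)^T$ is a left limit and $(0,\theta',1)^T$ is a right limit. But

$$\det\begin{bmatrix}1&1&0\\1-\theta&1&\theta'\\0&1&1\end{bmatrix}=\theta-\theta'<0,$$

which contradicts Theorem 3.1. ∎

Padding (1) with zeros shows that $\kappa(\mathcal T_n)\ge2$ for $n\ge3$. Together with the Appendix, this proves the last assertion of Theorem 1.1.

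### 4.2. B-spline collocation matrices

Let $\varphi_1,\dots,\varphi_n$ be the B-splines of degree $d\ge1$ with knots $t_1<\dots<t_{n+d+1}$. Each $\varphi_j$ is continuous, positive on $(t_j,t_{j+d+1})$ and zero elsewhere. The matrices

$$S(x)=[\varphi_j(x_i)]_{i,j=1}^n,\qquad x_1\le\dots\le x_n,$$

are TN [1].

**Theorem 4.2.** *Let $n\ge d+2$ and $g=\min(\lfloor n/3\rfloor,\,n-d-1)$. Then $g+1\le\kappa(S)\le n+1$.*

*Proof.* Theorem 2.1 gives the upper bound. For the lower bound, place three nodes at each of $t_{d+2},\dots,t_{d+g+1}$, and the remaining nodes at $t_{n+1}$. We perturb the triples one at a time.

Let the current node vector $x$ lie in $X_i$, and let the next triple be at $t_l$. Define $x'(\varepsilon)$ by moving the first two nodes of the triple to $t_l-\varepsilon$. Define $x''(\varepsilon)$ by moving its last two nodes to $t_l+\varepsilon$. For small $\varepsilon>0$ the nodes stay ordered. In the three rows of the triple:

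- column $l-d-1$ of $S(x'(\varepsilon))$ is a positive multiple of $w=(1,1,0)^T$;
- column $l-1$ of $S(x)$ is $M=(c,c,c)^T$ with $c>0$;
- column $l$ of $S(x''(\varepsilon))$ is a positive multiple of $u=(0,1,1)^T$.

Suppose that $x'(\varepsilon)$ and $x''(\varepsilon)$ lie in $\overline{X_i}$ for all small $\varepsilon$. Approximating them closely enough by points of $X_i$, we see that $w$ is a left limit and $u$ is a right limit for $\sigma_i(x)$. This contradicts Theorem 3.1, because $\det[w\ M\ u]=-c$.

So, for arbitrarily small $\varepsilon$, one of the two points lies outside $\overline{X_i}$. By (4), moving to it enlarges $E$ when $\varepsilon$ is small enough. After $g$ steps we have $p-1\ge g$. ∎

## 5. Bordered matrices

Each step above uses up three rows. To obtain quadratically many steps, we must use the same row and column many times. This section provides the coordinates for doing so.

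A *top minor* of a matrix is a minor formed from its first $k$ rows and $k$ consecutive columns, for some $k$. We need three classical facts about square matrices.

- **(F1)** If all top minors of a matrix and of its transpose are positive, the matrix is TP [9]; see also [8].
- **(F2)** An upper triangular matrix with positive top minors is TN [3], [12, Ch. 2].
- **(F3)** For $H$ of order $k+1$, the Desnanot–Jacobi identity, a case of Sylvester's identity [12, Ch. 1], states that

$$
\begin{aligned}
\det H[1{:}k,1{:}k]\,\det H[2{:}k{+}1,2{:}k{+}1]
={}&\det H\,\det H[2{:}k,2{:}k]\\
&+\det H[1{:}k,2{:}k{+}1]\,\det H[2{:}k{+}1,1{:}k].
\end{aligned}
$$

Empty determinants equal 1.

Let $M$ be $m\times m$, and consider

$$G=\begin{bmatrix}v&\zeta\\M&u\end{bmatrix}, \tag{5}$$

with rows numbered $0{:}m$ and columns numbered $1{:}m{+}1$. We name the minors nearest its upper right corner:

$$
\begin{aligned}
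\mu_r&=\det G[1{:}r,\ m{-}r{+}1{:}m], & a_r&=\det G[0{:}r{-}1,\ m{-}r{+}1{:}m],\\
c_r&=\det G[0{:}r,\ m{-}r{+}1{:}m{+}1], & b_r&=\det G[1{:}r,\ m{-}r{+}2{:}m{+}1].
\end{aligned}
$$

Here $1\le r\le m$, and we set $\mu_0=1$ and $c_0=\zeta$. The $\mu_r$ are top minors of $M$. Applying (F3) to the matrix that defines $c_r$ gives

$$a_rb_r=\mu_{r-1}c_r+\mu_rc_{r-1},\qquad 1\le r\le m. \tag{6}$$

Suppose that all $\mu_r$ are positive. The minor $a_r$ equals $\mu_{r-1}v_{m-r+1}$ plus a linear combination of later entries of $v$. Similarly, $b_r$ equals $\mu_{r-1}u_r$ plus a linear combination of earlier entries of $u$. Hence $v\mapsto a$ and $u\mapsto b$ are linear bijections, which depend continuously on $M$.

We write $G(M;a,b,\zeta)$ for the matrix (5) with prescribed $a,b\in\mathbb R^m$, and $e_r$ for the $r$th unit vector.

**Lemma 5.1.** *Let $M$ have positive top minors. Let $a,b\ge0$ satisfy $a_rb_r=0$ for every $r$. Then $G(M;a,b,0)$ is a limit of matrices (5) that have the same block $M$ and positive top minors.*

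*Proof.* For $\delta>0$, let $\eta_r$ be the positive solution of

$$(a_r+\eta_r)(b_r+\eta_r)=\delta(\mu_{r-1}+\mu_r).$$

As $\delta\to0$, the matrix $G'=G(M;a+\eta,b+\eta,\delta)$ tends to $G(M;a,b,0)$. By (6) and induction on $r$, all its minors $c_r$ equal $\delta$.

Let $T(j,l)$ be the top minor of $G'$ with columns $j{:}l$. For $l=m+1$ it equals $\delta$, and for $l=m$ it is one of the positive numbers $a_r+\eta_r$. For $l<m$, put $k=l-j+1$ and apply (F3) to $G'[0{:}k,\ j{:}l{+}1]$:

$$
\begin{aligned}
T(j,l)\det M[1{:}k,\ j{+}1{:}l{+}1]
={}&T(j,l+1)\det M[1{:}k{-}1,\ j{+}1{:}l]\\
&+T(j+1,l+1)\det M[1{:}k,\ j{:}l].
\end{aligned}
$$

The three minors of $M$ are positive. Downward induction on $l$ gives $T(j,l)>0$. ∎

Lemma 5.1 lets us make either one of $a_r$ and $b_r$ positive. The next lemma shows that small perturbations of a single representation cannot provide both options.

**Lemma 5.2.** *Let $r\ge2$. Fix a format and the position of a submatrix of order $r+2$ in the represented matrices. Partition this submatrix as in (5), with $m=r+1$. Let $B$ be a representation for which $\mu_1,\dots,\mu_{r+1}>0$. Then at least one of the following does not exist:*

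1. *a sequence of representations tending to $B$, along which $a_r>0$ and $a_s/a_r\to0$ for all $s\ne r$;*
2. *a sequence of representations tending to $B$, along which $b_r>0$ and $b_s/b_r\to0$ for all $s\ne r$.*

*Proof.* Suppose that both exist. The block $M$ belonging to $B$ has determinant $\mu_{r+1}>0$, so it has no zero row or column.

Along the first sequence the blocks tend to $M$. Hence the top rows, divided by $a_r$, tend to the row with coordinates $a=e_r$. This row is a top limit. Likewise, the column with coordinates $b=e_r$ is a right limit.

By Theorem 3.1, $G(M;e_r,e_r,\zeta)$ is TN for some $\zeta$, so its minors $c_s$ are nonnegative. Identity (6) at the indices $r-1$ and $r+1$ then forces $c_{r-1}=c_r=0$. At the index $r$ it now reads $1=0$, a contradiction. ∎

For example, if $M$ is the $3\times3$ Pascal matrix, then

$$G(M;\alpha e_2,\beta e_2,0)=\begin{bmatrix}2\alpha&\alpha&0&0\\1&1&1&0\\1&2&3&\beta\\1&3&6&3\beta\end{bmatrix}.$$

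For $\alpha,\beta\ge0$, this matrix is TN when either parameter is zero, but its determinant is $-\alpha\beta$.

## 6. The quadratic lower bounds

### 6.1. Arbitrary TN matrices

Suppose that $p$ formulas cover $\mathcal T_n$. For a square matrix $H$ of order at most $n$, let $\langle H\rangle$ be the $n\times n$ matrix with $H$ in its lower left corner and zeros elsewhere. It is TN whenever $H$ is.

**Lemma 6.1.** *If $M$ is TP of order $m<n$, there is a TP matrix $M^+$ of order $m+1$ such that*

$$|E(\langle M^+\rangle)|\ge|E(\langle M\rangle)|+\lfloor (m-1)/2\rfloor .$$

*Proof.* If a matrix $G$ as in (5) has this block $M$ and positive top minors, then $G$ is TP. Indeed, each top minor of $G^T$ is either a top minor of $G$ or a minor of $M$, so (F1) applies. By Lemma 5.1, the matrix

$$A(a,b)=\langle G(M;a,b,0)\rangle$$

is therefore TN whenever $a,b\ge0$ and $a_sb_s=0$ for all $s$. Call such a pair $(a,b)$ *admissible*.

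We start from $A(0,0)=\langle M\rangle$ and make one step for each $r=m-1,m-3,\dots$ with $r\ge2$. There are $\lfloor(m-1)/2\rfloor$ steps. Before step $r$, the current pair will be admissible and will satisfy

$$a_s=b_s=0\qquad\text{for } s\le r+1. \tag{7}$$

Let $A=A(a,b)$ lie in $X_i$. For $\varepsilon>0$ put

$$A'(\varepsilon)=A(a+\varepsilon e_r,\,b),\qquad A''(\varepsilon)=A(a,\,b+\varepsilon e_r).$$

Both pairs are admissible, and both matrices tend to $A$ as $\varepsilon\to0$.

Suppose that both matrices lie in $\overline{X_i}$ for all small $\varepsilon$. For large $\nu$, choose $A'_\nu,A''_\nu\in X_i$ within distance $\nu^{-2}$ of $A'(1/\nu)$ and $A''(1/\nu)$, respectively.

Consider the submatrix that occupies the position of the upper right corner of $G$ of order $r+2$. It contains the minors $\mu_s,a_s,b_s$ for $s\le r+1$. Minors are locally Lipschitz, so (7) gives, for $s\le r+1$ and $s\neq r$,

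$$
\begin{aligned}
a_r(A'_\nu)&=\nu^{-1}+O(\nu^{-2}), & a_s(A'_\nu)&=O(\nu^{-2}),\\
b_r(A''_\nu)&=\nu^{-1}+O(\nu^{-2}), & b_s(A''_\nu)&=O(\nu^{-2}).
\end{aligned} \tag{8}
$$

The representations $\sigma_i(A'_\nu)$ and $\sigma_i(A''_\nu)$ both tend to $\sigma_i(A)$, and the minors $\mu_s(A)$ are positive. This contradicts Lemma 5.2.

Hence, for arbitrarily small $\varepsilon$, one of $A'(\varepsilon)$ and $A''(\varepsilon)$ lies outside $\overline{X_i}$. Take $\varepsilon$ small enough for (4) to apply, and move to that matrix. The set $E$ keeps its elements and gains $i$. The new pair is admissible and satisfies (7) with $r-2$ in place of $r$.

After the last step, Lemma 5.1 provides TP matrices $M^+$ arbitrarily close to $G(M;a,b,0)$. By (4), moving to a close enough one loses no element of $E$. ∎

Starting from $M=[1]$ and applying the lemma for $m=1,\dots,n-1$, we obtain

$$p-1\ \ge\ \sum_{m=1}^{n-1}\left\lfloor\frac{m-1}{2}\right\rfloor=\left\lfloor\frac{(n-2)^2}{4}\right\rfloor .$$

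This is the lower bound for $\mathcal T_n$ in Theorem 1.1.

### 6.2. Unit triangular TN matrices

Suppose that $p$ formulas cover $\mathcal U_n$, and let $k=\lfloor(n-1)/2\rfloor$. For a unit upper triangular matrix $H$ of order $2j+1\le 2k+1$, we now put

$$\langle H\rangle=\operatorname{diag}(I_{k-j},\,H,\,I_{n-k-j-1}).$$

Let $M$ be unit upper triangular of order $m=2j+1$, where $j<k$, with positive top minors. Complete the matrix (5) to

$$\widehat G=\begin{bmatrix}1&v&\zeta\\0&M&u\\0&0&1\end{bmatrix}.$$

The top minors of $\widehat G$ that use its first column equal 1, and the others are top minors of $G$. By Lemma 5.1 and (F2), the matrix $A(a,b)=\langle\widehat G(M;a,b,0)\rangle$ lies in $\mathcal U_n$ for every admissible pair. Also, $A(0,0)=\langle M\rangle$.

The steps in the proof of Lemma 6.1 therefore apply unchanged, and they add at least $(m-1)/2=j$ elements to $E$. Lemma 5.1 then gives a nearby unit upper triangular $M^+$ of order $m+2$ with positive top minors. We have $\langle M^+\rangle\in\mathcal U_n$ by (F2), and we can repeat the construction with $M^+$.

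Starting from $M=[1]$, we obtain $p-1\ge\sum_{j=0}^{k-1}j=\binom k2$. This completes the proof of Theorem 1.1. ∎

### 6.3. Branching in algorithms

Consider algorithms given by finite binary decision trees with arbitrary tests. At each leaf, the output is a representation in a fixed format, and it depends continuously on the inputs that reach that leaf. As in [13], we count only the tests and ignore the cost of evaluating the tests and the outputs.

**Corollary 6.2.** *For $n\ge3$, the least worst-case number $t(n)$ of tests in such an algorithm for $\mathcal T_n$ satisfies*

$$2\log_2(n-2)-2<t(n)\le\lceil\log_2(n^2+1)\rceil .$$

*Proof.* Each leaf is a formula, so $2^{t(n)}\ge\kappa(\mathcal T_n)>(n-2)^2/4$. For the upper bound, locate the input in the chain (3) by binary search. ∎

## 7. Numerical accuracy

Accurate matrix computations require only that the entries of the factors have small relative errors. One might hope to use this freedom to smooth out the singularities.

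Fix $0\le\eta<1$. An *$\eta$-accurate formula* on a set $X$ of TN matrices is a continuous map $\sigma$ from $X$ to the representations in one format, with the following property. For each $A\in X$ there is an exact representation of $A$ in that format whose entries are approximated by those of $\sigma(A)$ with relative error at most $\eta$. The exact representation may depend on $A$ in any way.

**Theorem 7.1.** *For every $0\le\eta<1$, the two quadratic lower bounds in Theorem 1.1 hold for $\eta$-accurate formulas.*

*Proof.* A minor of a bidiagonal matrix is the product of the diagonal entries of the corresponding submatrix. By the Cauchy–Binet formula, each minor of $\Pi(B)$ is thus a sum of products of at most $nK$ entries of $B$. With $\gamma=(1-\eta)^{-nK}$, every minor $\Delta$ therefore satisfies

$$\gamma^{-1}\Delta(A)\le\Delta(\Pi(\sigma(A)))\le\gamma\,\Delta(A). \tag{9}$$

Sections 6.1 and 6.2 use the equality $\Pi(\sigma_i(A))=A$ only to verify the hypotheses of Lemma 5.2, from the positivity of the $\mu_s$ and from (8). Those hypotheses say that certain minors are positive and that certain ratios of minors tend to zero. Both properties are preserved under (9), so the same proofs apply. ∎

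## 8. Appendix

We give a single formula for all $2\times2$ TN matrices $A$.

The eigenvalues of $A$ are real because $a_{12}a_{21}\ge0$. They are nonnegative because the trace and determinant are. Let $\lambda$ be the smaller one, which is a continuous function of $A$. The characteristic polynomial takes the value $-a_{12}a_{21}\le0$ at both $a_{11}$ and $a_{22}$, so $\lambda\le\min(a_{11},a_{22})$. Thus $Z=A-\lambda I$ is nonnegative and has rank at most 1.

Let $s$ be the sum of the entries of $Z$, let $\mathbf 1=(1,1)^T$, and put

$$f=Z\mathbf 1/\sqrt s,\qquad g=Z^T\mathbf 1/\sqrt s,$$

with $f=g=0$ when $s=0$. The entries of $f$ and $g$ lie between 0 and $\sqrt s$, so they are continuous also where $s=0$. Since $Z=fg^T$,

$$A=\begin{bmatrix}\lambda&f_1&0\\0&f_2&\lambda\end{bmatrix}\begin{bmatrix}1&0\\g_1&g_2\\0&1\end{bmatrix}.$$

Both factors are nonnegative and bidiagonal. Hence $\kappa(\mathcal T_2)=1$.
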